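\documentclass[a4paper,11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\bt}{\bar\tau}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{oss}[thm]{Remark}

\begin{document}
\title{Flocking for the Cucker-Smale model with time delays, communication failures and non-monotone influence functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Cucker-Smale model with bounded time delays and persistently exciting communication weights, both depending on the ordered pair of agents. The influence function $\psi$ is positive, bounded and continuous. Under the usual assumption $\int_0^\infty\min_{[0,r]}\psi\,dr=\infty$, we prove exponential flocking at a rate independent of the number $N$ of agents, with no symmetry of the weights or delays. Allowing the rate to depend on $N$, we weaken the assumption to $\int_0^\infty\min_{[r,3r]}\psi\,dr=\infty$. For every $N\ge8$ the factor $3$ is optimal, even when all pairs share one weight and one delay. If $\psi$ varies by a bounded factor on intervals of unit length, we show that unconditional flocking is equivalent to $\int_0^\infty\psi=\infty$. Finally, an example with pair-dependent delays shows that the dependence on $N$ is unavoidable under the condition on $[r,3r]$.
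\end{abstract}

\noindent\textbf{Keywords:} flocking; communication failures; pair-dependent time delays; non-monotone influence function.

\section{Introduction}

Multiagent systems describe how a common behavior emerges from pairwise interactions. Two basic examples are the opinion model of Hegselmann and Krause \cite{HK} and the flocking model of Cucker and Smale \cite{CS}. In the latter, each agent adjusts its velocity to those of the others, with a strength $\psi$ depending on their distance. If $\psi$ is nonincreasing, all solutions flock exactly when $\psi$ is not integrable (see \cite{HL}).

Time delays break the symmetry of the interaction, but this criterion survives. Rodriguez Cartabia \cite{RC} proved its sufficiency for a constant delay of any size. Continelli \cite{C1} treated variable delays and removed the monotonicity of $\psi$, at the price of assuming
\begin{equation}\label{old}
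\int_0^\infty\min_{[0,r]}\psi\,dr=\infty .
\end{equation}
This says that $\psi$ dominates a nonincreasing, nonintegrable function. A monotone minorant, imposed only at large distances, also appears in the work of Dietert and Shvydkoy \cite{DS} on the symmetric undelayed model.

Communication failures are modeled by weights that may vanish, subject to a Persistence Excitation Condition; see \cite{BF,ABR} for undelayed systems. Cicolani, Continelli and Pignotti \cite{CCP1} considered pair-dependent weights and delays on strongly connected digraphs. On the complete graph their flocking condition is \eqref{old}. They have recently treated rooted digraphs and polynomially decaying excitation \cite{CCP2}. The contraction factors in \cite{ABR,CCP1,CCP2} degenerate as the number $N$ of agents grows. For the first-order model on the complete graph, it is remarked in \cite{CCP1} that this can be avoided if weights and delays are symmetric.

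Our starting point is the main theorem of Continelli \cite{C2}. It gives exponential flocking, with a rate independent of $N$, when \eqref{old} holds and all pairs of agents have the same weight and the same delay. We improve it in two ways.

First, the same conclusion holds for arbitrary pair-dependent bounded delays and persistently exciting weights. It even suffices that any two agents receive information from a common positive fraction of the group.

Second, exponential flocking, at a rate that may depend on $N$, does not require a monotone minorant. The interval $[0,r]$ in \eqref{old} can be replaced by $[r,3r]$. For $N\ge8$ it cannot be replaced by $[r,\lambda r]$ with $\lambda<3$, already in the model of \cite{C2}. If $\psi$ varies by a bounded factor on unit intervals, no minimum is needed, and $\int_0^\infty\psi=\infty$ is necessary and sufficient. We also show that, with pair-dependent delays, the condition on $[r,\lambda r]$ does not give bounds uniform in $N$ for any $\lambda$. Sparse graphs and decaying excitation are not considered here.

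The contraction estimate uses Dobrushin's ergodicity coefficient \cite{Dob} (cf.\ \cite{MT,BPS} for consensus models). We apply it to time integrals of the communication rates, after an exponential lower bound of the kind used in \cite{CCP1,ABR}. Positions are then controlled by a version of the functional of Ha and Liu \cite{HL}. For the criterion $\int_0^\infty\psi=\infty$ we use the weighted sums of ordered states of Hendrickx and Tsitsiklis \cite{HT}; see also \cite{BM} for discrete time and \cite{PC} for delayed consensus under reciprocity on average.

Section \ref{form} contains the model and the statements. In Section \ref{main} we prove the bounds uniform in $N$ and the criterion on $[r,3r]$. Section \ref{reg} deals with the criterion $\int_0^\infty\psi=\infty$, and Section \ref{opt} with the counterexamples.

\section{Problem formulation}\label{form}

Let $N\ge2$, and let $x_i(t),v_i(t)\in\R^d$ be the position and velocity of agent $i$. We consider, for $t>0$ and $i=1,\dots,N$,
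\begin{equation}\label{model}
\dot x_i(t)=v_i(t),\qquad
\dot v_i(t)=\sum_{j}\int_{[0,\bt]}\big(v_j(t-s)-v_i(t)\big)\,A_{ij}(t,ds),
\end{equation}
where $A_{ii}:=0$ and, for $j\neq i$,
\[
A_{ij}(t,ds):=\frac{\alpha_{ij}(t)}{N-1}\,\psi\big(|x_i(t)-x_j(t-s)|\big)\,\nu_{ij}(t,ds).
\]
The weights $\alpha_{ij}:[0,\infty)\to[0,1]$ are measurable. Each $\nu_{ij}(t,\cdot)$ is a probability measure on $[0,\bt]$, depending measurably on $t$. A pointwise delay $\tau_{ij}(t)$ corresponds to a Dirac mass. Both the pointwise and the distributed model of \cite{C2} are special cases in which $\alpha_{ij}$ and $\nu_{ij}$ do not depend on $(i,j)$.

Throughout, an \emph{influence function} is a bounded continuous $\psi:[0,\infty)\to(0,\infty)$. We write
\[
K:=\|\psi\|_\infty,\qquad \psi[a,b]:=\min\{\psi(r): r\ge0,\ a\le r\le b\}.
\]
The total masses $a_{ij}(t):=A_{ij}(t,[0,\bt])$ satisfy $\sum_ja_{ij}\le K$. For given $T,\tilde\alpha>0$ we use the following conditions.
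\begin{itemize}
\item[\bf(PE)] $\displaystyle\int_t^{t+T}\alpha_{ij}\ge\tilde\alpha$ for all $t\ge0$ and $i\ne j$.
\item[\bf(CN)] $\displaystyle\frac1{N-1}\sum_{k=1}^N\min\Big\{\int_t^{t+T}\alpha_{ik},\int_t^{t+T}\alpha_{jk}\Big\}\ge\tilde\alpha$ for all $t\ge0$ and all $i,j$, where $\alpha_{ii}:=1$.
\end{itemize}
The Persistence Excitation Condition (PE) implies the common neighbor condition (CN). The latter allows links that are never active. For some results we also assume:
\begin{itemize}
\item[\bf(R)] there is $\kappa\ge1$ such that $\psi(r)\le\kappa\psi(r')$ whenever $|r-r'|\le1$.
\end{itemize}

The initial data $x_i,v_i$ are continuous on $[-\bt,0]$, and solutions are understood in the Carath\'eodory sense (see \cite{Hale}). Set
\[
d_X(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad d_V(t):=\max_{i,j}|v_i(t)-v_j(t)|,
\]
\[
D(t):=\max_{i,j}\ \max_{r,r'\in[t-\bt,t]}|v_i(r)-v_j(r')|,\qquad D_0:=D(0),\qquad h:=T+2\bt .
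\]

\begin{defn}
A solution \emph{flocks} if $d_X$ is bounded and $d_V(t)\to0$ as $t\to\infty$. Flocking is \emph{unconditional} if every solution flocks.
\end{defn}

\begin{thm}\label{mainthm}
Let $\psi$ be an influence function, and assume one of the following:
\begin{itemize}
\item[(i)] {\rm(CN)} holds and $\int_0^\infty\psi[0,r]\,dr=\infty$;
\item[(ii)] {\rm(PE)} holds and $\int_0^\infty\psi[r,3r]\,dr=\infty$;
\item[(iii)] {\rm(PE)} and {\rm(R)} hold and $\int_0^\infty\psi(r)\,dr=\infty$.
\end{itemize}
For all $R_0,V>0$ there are $d^*,\mu>0$ such that every solution of \eqref{model} with $d_X(0)\le R_0$ and $|v_i|\le V$ on $[-\bt,0]$ satisfies
\begin{equation}\label{est}
d_X(t)\le d^*,\qquad d_V(t)\le D_0\,e^{-\mu(t-\Delta)},\qquad\forall t\ge0 .
\end{equation}
Here $\Delta=h$ in cases (i) and (iii), and $\Delta=2h$ in case (ii). In case (i), $d^*$ and $\mu$ depend only on $\psi,T,\tilde\alpha,\bt,R_0,V$. In the other cases they may also depend on $N$ and $d$.
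\end{thm}

\begin{oss}
With the normalization $T\ge\bt$ of \cite{C2} we have $h\le3T$, so case (i) contains both flocking theorems of that paper.

The condition on $\psi$ in (ii) follows from \eqref{old}, since $\psi[r,3r]\ge\psi[0,3r]$. It is strictly weaker. Take $\psi=1$ outside the intervals $[10^k-1,10^k+1]$, $k\ge1$, with $\psi(10^k)=100^{-k}$ and linear interpolation. This function is covered by (ii) and satisfies neither \eqref{old} nor (R).

The function $\psi(r)=\exp(-\dist(r,\{1,2,4,8,\dots\}))$ is covered by (iii), although $\psi[r,3r]\le e^{-r/3}$ for $r\ge1$.
\end{oss}

The next theorem describes the limits of these results. Let $\alpha$ be the $2$-periodic function equal to $0$ on $[0,1)$ and to $1$ on $[1,2)$. It satisfies (PE) with $T=2$ and $\tilde\alpha=1$.

\begin{thm}\label{optthm}
\leavevmode
\begin{itemize}
\item[(a)] If {\rm(R)} holds and $\int_0^\infty\psi<\infty$, then for any $N$, $d$, weights and delays, some solution does not flock.
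\item[(b)] Let $1\le\lambda<3$, $N\ge8$, $d=1$ and $\alpha_{ij}=\alpha$. There are an influence function with $\int_0^\infty\psi[r,\lambda r]\,dr=\infty$, a bounded continuous pointwise delay common to all pairs, and a solution for which $d_X$ is unbounded and $d_V$ does not tend to $0$.
\item[(c)] Let $\lambda\ge1$, $d=1$ and $\alpha_{ij}=\alpha$. There is an influence function with $\int_0^\infty\psi[r,\lambda r]\,dr=\infty$ and the following property. For infinitely many $N$ there are continuous pointwise delays $\tau_{ij}:[0,\infty)\to[0,1]$ and a solution with $\sup_td_X(t)\ge N$, whose initial data are bounded independently of $N$.
\end{itemize}
\end{thm}

\begin{oss}
Part (b) with $\lambda=1$ shows that (R) cannot be dropped from (iii). Part (c) shows that neither $d^*$ nor $\mu$ can be chosen independently of $N$ in (ii). Indeed, the velocity estimate in \eqref{est} and $d_V\le D_0$ give $d_X\le R_0+D_0(\Delta+1/\mu)$.
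\end{oss}

\section{The model with pair-dependent delays and failures}\label{main}

Here we prove cases (i) and (ii) of Theorem \ref{mainthm}.

\subsection{Preliminary lemmas}

Fix a solution of \eqref{model} and regard the $A_{ij}$ as given. Every scalar projection of the velocities solves the linear system
\begin{equation}\label{lin}
\dot y_i(t)=\sum_j\int\big(y_j(t-s)-y_i(t)\big)A_{ij}(t,ds).
\end{equation}
A solution of \eqref{lin} \emph{from time} $t_0\ge0$ has continuous data on $[t_0-\bt,t_0]$. Inequalities between vectors or matrices are meant entrywise.

\begin{lem}\label{comp}
Let $S\subset S'\subset\{1,\dots,N\}$. Let $w_j$, $j\in S'$, be continuous on $[t_0-\bt,t_1]$ and nonnegative on $[t_0-\bt,t_0]$, with $w_j\ge0$ everywhere if $j\notin S$. Suppose that, for $i\in S$, $w_i$ is absolutely continuous on $[t_0,t_1]$ and
\[
\dot w_i(t)\ge\sum_{j\in S'}\int\big(w_j(t-s)-w_i(t)\big)A_{ij}(t,ds)\quad\text{a.e.}
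\]
Then all the $w_i$ are nonnegative.
\end{lem}
\begin{proof}
Let $n(t)$ be the maximum of the negative parts $w_j^-$ over $j\in S'$ and $[t_0-\bt,t]$. Where $w_i<0$ we have $\dot w_i\ge-Kn$. Hence $n(t)\le K\int_{t_0}^tn$, and Gronwall's inequality gives $n=0$.
\end{proof}

In particular, a solution of \eqref{lin} stays between the minimum and the maximum of its data. So the velocities remain in the convex hull of their values on any earlier interval $[t_0-\bt,t_0]$. It follows that $D$ is nonincreasing and $|v_i|\le V$. With $L:=(4h+\bt)V$ we get
\begin{equation}\label{near}
\Big|\,|x_i(t)-x_j(t-s)|-|x_i(t')-x_j(t')|\,\Big|\le L
\end{equation}
whenever $t\ge\bt$, $t'\ge0$, $|t-t'|\le2h$ and $s\in[0,\bt]$.

\begin{lem}\label{leak}
Let $y$ solve \eqref{lin} from time $t_0$, with values in $[0,1]$. If $|y_i-\bar y|\le\omega$ on $[t_0-\bt,t_0]$ for all $i\in S$, then
\[
|y_i(t)-\bar y|\le\omega+\int_{t_0}^t\max_{k\in S}\sum_{j\notin S}a_{kj},\qquad\forall i\in S,\ t\ge t_0 .
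\]
\end{lem}
\begin{proof}
Let $E(t)$ be the integral, extended by $0$ for $t\le t_0$. Since $E$ is nondecreasing, the functions $w_i=\omega+E\pm(y_i-\bar y)$ satisfy Lemma \ref{comp} with $S'=S$.
\end{proof}

\begin{defn}
For $t\ge0$, let $P(t)$ be the matrix with
\[
P_{ii}(t):=1,\qquad P_{ij}(t):=\int_{t+\bt}^{t+\bt+T}a_{ij}\quad(i\ne j).
\]
For a nonnegative matrix $Q$, let $\eta(Q):=\min_{i,j}\sum_k\min\{Q_{ik},Q_{jk}\}$.
\end{defn}

\begin{lem}\label{lower}
If $w\ge0$ solves \eqref{lin} from time $t_0$, then
\[
w(t)\ge e^{-K(t-t_0)}w(t_0)\quad(t\ge t_0),\qquad
w(t)\ge e^{-K(t-t_0)}P(t_0)w(t_0)\quad(t\ge t_0+h-\bt).
\]
\end{lem}
\begin{proof}
We have $\dot w_i+Kw_i\ge\sum_j\int w_j(t-s)A_{ij}(t,ds)\ge0$, which gives the first bound. For $t\ge t_0+\bt$ that bound yields $w_j(t-s)\ge e^{-K(t-t_0)}w_j(t_0)$. Hence
\[
\frac d{dt}\big(e^{K(t-t_0)}w_i(t)\big)\ge\sum_ja_{ij}(t)w_j(t_0)
\]
for these $t$, and the second bound follows by integration.
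\end{proof}

\begin{lem}\label{lyap}
Let $\Delta>0$ and let $g$ be positive and continuous. Suppose that
\begin{equation}\label{contr}
D(t+\Delta)\le\big(1-g(d_X(t'))\big)D(t),\qquad\forall t\ge0,\ t'\in[t,t+\Delta].
\end{equation}
Then $\int_{d_X(0)}^{d_X(t)}g\le\Delta D_0$ for all $t\ge0$. Moreover, if $d_X\le d^*$ on $[0,\infty)$, then \eqref{est} holds with $\mu=\Delta^{-1}\min_{[0,d^*]}g$.
\end{lem}
\begin{proof}
For a.e.\ $t\in[n\Delta,(n+1)\Delta]$ we have $|\dot d_X(t)|\le d_V(t)\le D(n\Delta)$. Therefore
\[
\frac d{dt}\int_{d_X(0)}^{d_X(t)}g\le g(d_X(t))D(n\Delta)\le D(n\Delta)-D((n+1)\Delta).
\]
Integrating and summing over $n$ proves the first claim. For the second, \eqref{contr} gives $D(n\Delta)\le e^{-\mu n\Delta}D_0$, and we take $n=\lfloor t/\Delta\rfloor$.
\end{proof}

If $\int_0^\infty g=\infty$, the lemma gives \eqref{est} with $d^*$ defined by $\int_{R_0}^{d^*}g=2V\Delta$.

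\subsection{Flocking estimate}

\begin{prop}\label{dob}
For every $t\ge0$,
\begin{align}
D(t+h)&\le\big(1-e^{-Kh}\eta(P(t))\big)D(t),\label{one}\\
D(t+2h)&\le\big(1-e^{-2Kh}\eta(P(t+h)P(t))\big)D(t).\label{two}
\end{align}
\end{prop}
\begin{proof}
Both factors are positive, because the row sums of $P$ are at most $1+KT<e^{Kh}$. Let $y$ be the projection of the velocities on a unit vector. Let $m$ and $M$ be its minimum and maximum over all agents and over $[t-\bt,t]$, so that $M-m\le D(t)$. For $r,r'\in[t+h-\bt,t+h]$, Lemma \ref{lower} gives
\[
M-y_i(r)\ge e^{-Kh}\sum_kP_{ik}(t)(M-y_k(t)),\qquad
y_j(r')-m\ge e^{-Kh}\sum_kP_{jk}(t)(y_k(t)-m).
\]
Adding these, we find $y_i(r)-y_j(r')\le(1-e^{-Kh}\eta(P(t)))(M-m)$, which proves \eqref{one}. Applying Lemma \ref{lower} first at $t$ and then at $t+h$ gives the same two inequalities on $[t+2h-\bt,t+2h]$, with the matrix $e^{-2Kh}P(t+h)P(t)$. This proves \eqref{two}.
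\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}, case (i)]
Let $t'\in[t,t+h]$ and $\phi:=\min\{1/T,\psi[0,d_X(t')+L]\}$. By \eqref{near},
\[
P_{ik}(t)\ge\frac{\phi}{N-1}\int_{t+\bt}^{t+\bt+T}\alpha_{ik}
\]
for $k\neq i$, and this also holds for $k=i$. So (CN) gives $\eta(P(t))\ge\tilde\alpha\phi$. By \eqref{one}, inequality \eqref{contr} holds with
\begin{equation}\label{g1}
\Delta=h,\qquad g(r)=\tilde\alpha e^{-Kh}\min\{1/T,\psi[0,r+L]\}.
\end{equation}
This function does not depend on $N$, and its integral diverges by assumption. Lemma \ref{lyap} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}, case (ii)]
\emph{Step 1: two contraction rates.} Fix $t'\in[t,t+2h]$ and measure all distances at time $t'$. Let $R=d_X(t')=|x_p-x_q|$, $Q=P(t+h)P(t)$ and $c=\min\{\tilde\alpha/(N-1),1/K\}$. Let $0\le r\le R$. By (PE) and \eqref{near}, the $(i,k)$ entries of $P(t)$ and $P(t+h)$ are at least $c\,\psi[r-L,R+L]$ if $i=k$ or $|x_i-x_k|\ge r$.

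Take two agents $i,j$. If $|x_i-x_j|\ge R/3$, put $k=j$. Otherwise some $k\in\{p,q\}$ is at distance at least $R/3$ from both, since the contrary would give $|x_p-x_q|<R$. As $Q\ge P(t)$, we obtain $\eta(Q)\ge c\,\psi[R/3-L,R+L]$.

Also, every agent $i$ is at distance at least $R/2$ from some $k\in\{p,q\}$. Thus
\[
Q_{ip}\ge P_{ik}(t+h)P_{kp}(t)\ge c^2\psi[R/2-L,R+L]^2\qquad\text{for all }i.
\]
By \eqref{two}, inequality \eqref{contr} holds with $\Delta=2h$ and
\[
g(R)=e^{-2Kh}\max\big\{c\,\psi[R/3-L,R+L],\ c^2\psi[R/2-L,R+L]^2\big\}.
\]

\emph{Step 2: $g$ is not integrable.} Suppose that it is. Put
\[
f(r)=\psi[r,3r],\qquad r_k=(11/10)^k,\qquad I_k=[r_k,r_{k+1}],\qquad \varphi_k=\psi[r_{k+1},3r_k].
\]
For large $k$ and $R\in[2.4r_k,2.8r_k]$ we have $[R/2-L,R+L]\subset[r_{k+1},3r_k]$. The second term of $g$ then shows that $\varphi_k^2r_k$ is bounded. Hence $\sum_k\varphi_k<\infty$.

On $I_k$ we have $f\le\varphi_k$. For $r<r'<r''$ in $I_k$ we have $[r',3r']\subset[r,3r]\cup[r'',3r'']$, so each set $\{f>z\}\cap I_k$ is an interval. If $r$ lies in this interval, at distance more than $L$ from its endpoints, then $f>z$ on $[r-L,r+L]$, and so $\psi[r-L,3r+L]>z$. Integrating over $z\in(0,\varphi_k)$ gives
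\[
\int_{I_k}f\le\int_{I_k}\psi[r-L,3r+L]\,dr+2L\varphi_k .
\]
The integrals on the right are summable, by the first term of $g$ with $R=3r$. So $f$ is integrable, against our assumption. Lemma \ref{lyap} now applies.
\end{proof}

\section{A model with locally comparable influence}\label{reg}

In this section we assume (R). Two agents then influence each other by comparable amounts on every time interval of length $h$. This leads to a delayed counterpart of the integrability estimate in \cite{HT}.

\begin{prop}\label{L1}
Assume {\rm(PE)} and {\rm(R)}, and let $y$ be a coordinate of the velocities. Then
\[
\sum_{i<j}\int_{\bt}^\infty\psi(|x_i(t)-x_j(t)|)\,|y_i(t)-y_j(t)|\,dt\le CD_0,
\]
where $C$ depends only on $N,K,\kappa,T,\tilde\alpha,\bt,V$.
\end{prop}
\begin{proof}
Fix $t\ge\bt$. Put $b_{ij}=\psi(|x_i(t)-x_j(t)|)$ and $b(S)=\sum_{i\in S,\,j\notin S}b_{ij}$. By \eqref{near}, (PE) and (R), there are $c_1,C_1>0$, independent of $t$, such that
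\begin{equation}\label{recip}
P_{ij}(t)\ge c_1b_{ij},\qquad\int_t^{t+h}a_{ij}\le C_1b_{ij}\qquad(i\ne j).
\end{equation}
Choose $\gamma\in(0,1/2]$ with $2\gamma N\max\{1,C_1/c_1\}\le e^{-Kh}$. For $z\in\R^N$ with ordered entries $z_{(1)}\le\dots\le z_{(N)}$, define
\[
\mathcal F(z):=\sum_{l=1}^N\gamma^lz_{(l)}=\min_\pi\sum_{l=1}^N\gamma^lz_{\pi(l)},
\]
where $\pi$ runs over the permutations. This function is monotone, superadditive and positively homogeneous. Also $\mathcal F(z)\ge\gamma^N\sum_iz_i$ for $z\ge0$.

\emph{Step 1: indicator data.} Let $S$ be a nonempty proper subset of the agents. Let $u^S$ solve \eqref{lin} from time $t$ with constant data $\one_S$, and set $q_i^S=\min_{[t+h-\bt,t+h]}u_i^S\in[0,1]$. Lemmas \ref{leak} and \ref{lower}, with \eqref{recip}, give
\[
q_i^S\ge e^{-Kh},\quad 1-q_i^S\le C_1b(S)\quad(i\in S),\qquad\sum_{i\notin S}q_i^S\ge c_1e^{-Kh}b(S).
\]
Let $k=N-|S|$, and let $B$ be a set of indices of $k$ smallest entries of $q^S$. Then
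\[
\mathcal F(q^S)-\mathcal F(\one_S)\ge\gamma^k\Big(\sum_{i\in B}q_i^S-\gamma\sum_{i\notin B}(1-q_i^S)\Big).
\]
If $B=S^c$, the bracket is at least $\frac12c_1e^{-Kh}b(S)$. Otherwise $B$ meets $S$, and the bracket is at least $e^{-Kh}-\gamma N\ge\frac12e^{-Kh}$. Since $b(S)\le N^2K$, in both cases
\begin{equation}\label{gain}
\mathcal F(q^S)\ge\mathcal F(\one_S)+c_2b(S),
\end{equation}
with $c_2>0$ independent of $t$ and $S$.

\emph{Step 2: general data.} Let $m_i(t)=\min_{[t-\bt,t]}y_i$. Decompose this vector along its level sets:
\[
m(t)=\xi_0\one+\sum_{l\ge1}\xi_l\one_{S_l},
\]
where $\xi_l>0$ for $l\ge1$ and the $S_l$ are nested, nonempty and proper. Then
\[
\mathcal F(m(t))=\mathcal F(\xi_0\one)+\sum_{l\ge1}\xi_l\mathcal F(\one_{S_l}),\qquad
\sum_{l\ge1}\xi_lb(S_l)=\sum_{i<j}b_{ij}|m_i(t)-m_j(t)| .
\]
The function $y-\xi_0\one-\sum_{l\ge1}\xi_lu^{S_l}$ solves \eqref{lin} from time $t$, with the nonnegative data $y(\cdot)-m(t)$. By Lemma \ref{lower},
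\[
m(t+h)\ge\xi_0\one+\sum_{l\ge1}\xi_lq^{S_l}+e^{-Kh}\big(y(t)-m(t)\big).
\]
Applying $\mathcal F$ and using \eqref{gain}, we obtain
\begin{align*}
\mathcal F(m(t+h))-\mathcal F(m(t))&\ge c_2\sum_{i<j}b_{ij}|m_i(t)-m_j(t)|+\gamma^Ne^{-Kh}\sum_i\big(y_i(t)-m_i(t)\big)\\
&\ge c_3\sum_{i<j}b_{ij}|y_i(t)-y_j(t)|,
\end{align*}
where the last step uses the triangle inequality and $b_{ij}\le K$. The oscillation of $\mathcal F(m(\cdot))$ is at most $D_0$. So the integral of the left-hand side over any interval $[\bt,t_1]$ is at most $hD_0$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}, case (iii)]
Let $\Psi(r)=\int_0^r\psi$. We have $\frac d{dt}\Psi(|x_i-x_j|)\le\psi(|x_i-x_j|)|v_i-v_j|$. Proposition \ref{L1}, applied to each coordinate, gives
\[
\Psi(d_X(t))\le\Psi(R_0+2V\bt)+2dCV,\qquad\forall t\ge0 .
\]
As $\Psi$ is unbounded, this provides $d^*$. The proof of \eqref{contr} with the choice \eqref{g1} used only (CN). So the second part of Lemma \ref{lyap} gives the exponential decay.
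\end{proof}

\begin{proof}[Proof of Theorem \ref{optthm}(a)]
Fix a unit vector $u$. On $[-\bt,0]$ let $x_1(s)=(R+s)u$ and $v_1=u$, and let the other agents rest at the origin. Then $v_i=y_iu$ with $y_i\in[0,1]$ at all times. As long as $y_1\ge2/3$ and $y_j\le1/3$ for $j\ge2$, each $r_j=|x_1-x_j|$ grows from $R$ at speed at least $1/3$. Moreover $a_{1j},a_{j1}\le\kappa^{\lceil\bt\rceil}\psi(r_j)$. Lemma \ref{leak}, applied to $\{1\}$ and to its complement, bounds $1-y_1$ and the $y_j$ by $3N\kappa^{\lceil\bt\rceil}\int_R^\infty\psi$. For large $R$ this is less than $1/4$. By continuity the bounds hold forever, and $d_V\ge1/2$.
\end{proof}

\section{Optimality of the assumptions}\label{opt}

We now prove parts (b) and (c) of Theorem \ref{optthm}. The influence functions will have narrow peaks above a low profile $\theta$. The delay shifts the argument of $\psi$, so it can place a link on or off a peak. We use this to make the solution follow a prescribed motion.

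\subsection{Preliminary lemmas}

Let $d=1$, $\alpha_{ij}=\alpha$ and $\delta=1/(8(\bt+2))$. The initial data are uniform motions with velocities in $[1,1+\delta]$. Thus $v_i=1+\delta y_i$, where $y$ solves \eqref{lin} and takes values in $[0,1]$. Given a set $Z$ of nonnegative integers and a continuous $\theta:[0,\infty)\to(0,1]$, put
\begin{equation}\label{comb}
\psi(r)=\max\{\theta(r),\chi(\dist(r,Z))\},
\end{equation}
where $\chi$ is continuous, with values in $[0,1]$, equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. Then $K=1$.

The delays are built together with the solution. At each even integer time $t_*$ we read $r_{ij}=x_i(t_*)-x_j(t_*)$ and choose a value $s\in[0,\bt]$ for the link $(i,j)$. Its delay moves linearly to $s$ during $[t_*,t_*+1]$, when there is no interaction, and equals $s$ on $[t_*+1,t_*+2]$. On the latter interval,
\[
|x_i(t)-x_j(t-s)-r_{ij}-s|\le\delta(2+\bt)=1/8 .
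\]
We call the link \emph{strong} if $|r_{ij}+s|\in Z$, and \emph{weak} if $\dist(|r_{ij}+s|,Z)\ge1/2$. On $[t_*,t_*+2)$, a strong link has $a_{ij}=\alpha/(N-1)$, while a weak link has $\psi$ replaced by $\theta$.

\begin{lem}\label{copy}
Let $F,G$ be disjoint sets of agents, $\beta\in(0,1]$ and $\bar y\in[0,1]$. Suppose that on $[t_0,t_1]$ we have $|y_j-\bar y|\le\omega$ for $j\in G$, and
\[
\sum_{j\in G}a_{ij}\ge\beta\alpha,\qquad\sum_{j\notin F\cup G}a_{ij}\le\varepsilon\qquad(i\in F).
\]
Then $|y_i(t)-\bar y|\le\omega+C\varepsilon/\beta+Ce^{-c\beta(t-t_0)}$ for $i\in F$ and $t\in[t_0,t_1]$. The constants $c,C>0$ depend only on $\bt$.
\end{lem}
\begin{proof}
Fix a sign and put $z_i=\pm(y_i-\bar y)-\omega$. Let $U(t)\le1$ be the maximum of $z_i^+$ over $i\in F$ and $[t-\bt,t]$. For $t'\ge t_0+\bt$, the functions $w_i(t)=U(t')+\varepsilon(t-t')^+-z_i(t)$ satisfy Lemma \ref{comp} from time $t'$, with $S=F$ and $S'=F\cup G$. So they are nonnegative, and $U(t)\le U(t')+\varepsilon(t-t')$ for $t\ge t'$. Since $w_j\ge U(t')$ for $j\in G$, we also have $\dot w_i\ge-w_i+\beta\alpha U(t')$ for $i\in F$. Hence
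\[
U(t'+2+\bt)\le(1-e^{-2-\bt}\beta)U(t')+(2+\bt)\varepsilon
\]
whenever $t'+2+\bt\le t_1$. Iteration gives the claim.
\end{proof}

The motion needed for part (b) comes from a geometric lemma. Configurations $X\in\R^N$ are taken modulo translations, and $\Omega:=\{X_1<\dots<X_N\}$.

\begin{defn}
Let $E$ be closed in $(0,\infty)$. An \emph{$E$-move} is a segment in $\Omega$ from $X$ to $X+\ell\one_S$, with $\ell>0$, for which there are two \emph{guards} $a\in S$ and $b\notin S$ with the following property. At every point $Y$ of the segment,
\[
|Y_a-Y_j|\notin E\quad(j\notin S),\qquad|Y_b-Y_j|\notin E\quad(j\in S).
\]
\end{defn}
The reverse of a move is a move, with $S^c$ in place of $S$.

\begin{lem}\label{geom}
Let $2<\Lambda<3$, $H=[1,\Lambda]$ and $N\ge8$. There are $\rho>\Lambda$ and $X^0,\dots,X^m=\rho X^0$ in $\Omega$ such that each segment $[X^{n-1},X^n]$ is an $\mathcal H$-move, where $\mathcal H=\bigcup_{k\in\Z}\rho^kH$. Moreover, in each $X^n$ the $N(N-1)/2$ mutual distances are distinct.
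\end{lem}
\begin{proof}
\emph{Step 1.} Call a segment in $\R^N$ \emph{admissible} if there are disjoint sets $A\ni a$ and $B\ni b$, each moving rigidly along it, such that at every point of it all agents at a distance in $H$ from $a$ belong to $A$, and all agents at a distance in $H$ from $b$ belong to $B$.

The endpoints of an admissible segment in $\Omega$ can be joined by finitely many $H$-moves, inside any neighborhood of the segment. Indeed, the condition on the distances persists in a neighborhood. There, every segment in a direction $\pm\one_S$ with $A\subset S\subset B^c$ is a move. Modulo constants, these directions span the vectors that are constant on $A$ and on $B$. So the segment can be replaced by a fine staircase of moves.

\emph{Step 2.} We join $0$ to a configuration with all distances larger than $\Lambda$ by admissible segments. Fix $s\in(\Lambda/3,1)$. Distances less than $1$ or at least $3s$ are outside $H$, and this is all that is needed to check the following list. Agents that are not said to move stay at rest. When $A,B$ are not specified, they are $\{a\},\{b\}$.
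\begin{enumerate}
\item Move five agents from $0$ to $s$, with any $a\ne b$. Call them $j,j'$ and $Q=\{q,q',q''\}$. Let $p,i,i'$ be three of the agents left at $0$.
\item Choose an integer $k\ge2$ such that $\varepsilon:=s/k<1-s$, and repeat the next two segments $k$ times. First, $A=\{i\}\cup Q$ moves right by $\varepsilon$ while $B=\{j,p\}$ moves left by $\varepsilon$, with $a=i$ and $b=j$. Then $i$ and $j$ return to $0$ and $s$, with $a=i'$, $A=\{i'\}\cup Q$, $b=j'$ and $B=\{j',p\}$. The agents outside $A$ stay within $s+\varepsilon$ of $a$, and likewise for $B$ and $b$. At the end, $p$ is at $-s$ and $Q$ is at $2s$.
\item Move $q',q''$ to $3s$. Take $a=p$, $A=\{p,j,j'\}$, $b=q$, and let $B$ consist of $q$ and the agents at $0$.
\item Move $q',q''$ to $10N$. Take $a=p$, $A=\{p,j,j'\}$, $b=i$ and $B=\{i,q\}$.
\item Move the other agents to $4,8,\dots,4(N-2)$, with $a=q'$ and $b=q''$.
\item Move $q''$ to $10N+4$, with $a,b$ the agents at $4$ and $8$.
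\end{enumerate}
Cut this path at the finitely many points where the order of the agents changes, and label the agents increasingly on each piece. The result is again a continuous path of admissible segments. Add to it a small positive multiple of $(1,2,\dots,N)$. It remains admissible by compactness, and now lies in $\Omega$. By Step 1, a chain of $H$-moves joins some $X^0$ of diameter less than $1$ to some $Y$ whose distances all exceed $\Lambda$.

\emph{Step 3.} At the start of this chain insert, for each agent $i$, a short move with $S=\{i\}$ and its reverse. Choose $\rho>\Lambda$ so large that all distances along the chain lie in $(\Lambda/\rho,\rho)$, and all distances in $\rho X^0$ exceed $\Lambda$. Both $Y$ and $\rho X^0$ belong to the open convex subset of $\Omega$ where all distances lie in $(\Lambda,\rho)$. Step 1 joins them inside this set. We now have a chain of $\mathcal H$-moves from $X^0$ to $\rho X^0$, with sets $S_n$ and lengths $\ell_n$, and
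\begin{equation}\label{X0}
X^0=\frac1{\rho-1}\sum_{n=1}^m\ell_n\one_{S_n}.
\end{equation}
Perturb the lengths slightly and redefine $X^0$ by \eqref{X0}. The segments remain $\mathcal H$-moves, and $X^m=\rho X^0$ still holds. Each $X^n$ has the form $\sum_kc_{nk}\ell_k\one_{S_k}$ with fixed $c_{nk}>0$, and the $\one_{S_k}$ span the configuration space. So each $X^n$ is a surjective linear function of the lengths. Its distances are therefore distinct when the lengths avoid finitely many hyperplanes.
\end{proof}

\subsection{The factor three}

\begin{proof}[Proof of Theorem \ref{optthm}(b)]
Apply Lemma \ref{geom} with $\Lambda\in(\max\{2,\lambda\},3)$, and extend the chain by $X^{n+m}=\rho X^n$. Let the $n$-th move have set $S_n$ and guards $a_n,b_n$, and put $R_n=\rho^{n/m}$ for $n\ge1$. By self-similarity, the length of this move and all distances along it are comparable to $R_n$. The distances from $a_n$ to $S_n^c$, and from $b_n$ to $S_n$, stay at least $cR_n$ away from $\mathcal H$.

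\emph{Step 1: the influence function.} Choose $\theta$ such that, for $r\ge3$,
\[
\theta(r)\le\frac1{r\log r}\ \text{ with equality on }\mathcal H,\qquad\theta(r)\le r^{-2}\ \text{ if }\dist(r,\mathcal H)\ge1 .
\]
For large $k$, the interval $[\rho^k,\Lambda\rho^k/\lambda]$ contributes at least $c/k$ to $\int\psi[r,\lambda r]\,dr$. So this integral diverges.

List the distances occurring in $X^0,X^1,\dots$ as $r_1<r_2<\cdots$. They form a finite union of geometric sequences of ratio $\rho$, so $\inf_lr_{l+1}/r_l>1$. Hence, for small $\zeta>0$, the intervals $J_l=[(1-\zeta)r_l,(1+\zeta)r_l]$ are disjoint, with gaps tending to infinity. Also, the indices of the distances in any one $X^n$ differ by less than some fixed $M$. Choose distinct primes $\pi_1,\dots,\pi_M>3N^2$ and extend them $M$-periodically. Define $\psi$ by \eqref{comb}, with
\[
Z=\bigcup_l\{z\in J_l\cap\Z:\ z\equiv0,1\text{ or }3\pmod{\pi_l}\},\qquad\bt=\pi_1\cdots\pi_M .
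\]

\emph{Step 2: choosing a common delay.} If all the $|r_{ij}|$ are large, one value of $s$ makes every link weak. Indeed, let $s$ range over $0,1,\dots,3N^2-1$. For each link, the numbers $|r_{ij}+s|$ come within $1/2$ of at most one $J_l$. So at most three values of $s$ fail for that link, and there are fewer than $N^2$ links.

Suppose next that the positions are within $2\zeta'R_n$ of $X^{n-1}$, where $\zeta'>0$ is a small fixed number and $n$ is large. Then each $|r_{ij}|$ lies in some $J_l$, farther than $\bt+1$ from its endpoints, and different unordered pairs have different primes. We claim that one value of $s$ makes a prescribed link $(i,j)$ strong and all the others weak.

Let $\pi$ be the prime of $\{i,j\}$, $r=|r_{ij}|$ and $\varsigma=\operatorname{sign}r_{ij}$. Then $|r_{ij}+s|=r+\varsigma s$ and $|r_{ji}+s|=r-\varsigma s$. There is $z\in\{0,1,3\}$ with
\[
\dist\big(2r-z,\{0,1,3\}+\pi\Z\big)\ge1/2 .
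\]
Otherwise, the integer $w$ nearest to $2r$ would satisfy $w-\{0,1,3\}\equiv\{0,1,3\}\pmod\pi$. Comparing the pairs of consecutive residues gives $w\equiv1$, and then $-2\equiv3$, which is impossible.

Choose $s_0\in[0,\pi)$ with $r+\varsigma s_0\in z+\pi\Z$. For every integer $k\in[0,\bt/\pi)$, the value $s=s_0+k\pi$ makes $(i,j)$ strong and $(j,i)$ weak. Each other unordered pair excludes at most six residues of $k$ modulo its own prime. The Chinese remainder theorem proves the claim.

\emph{Step 3: the solution.} Fix a large $n_0$. The constants below do not depend on $n_0$ or $n$. Let $X(t)$ start at $X^{n_0}$ and perform the moves $n>n_0$ in order, with $\dot X=\delta\one_{S_n}$. We call \emph{phase $n$} the time interval of the $n$-th move. Its length is comparable to $R_n$. Take $x(0)=X(0)$ and initial data $y=\one_{S_{n_0}}$. We define the delay as long as
\begin{equation}\label{boot}
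|x_i(t)-t-X_i(t)|\le\zeta'R_n\quad\text{for all $i$, during phase }n,
\end{equation}
and we show that \eqref{boot} never fails.

A \emph{copy} $i\leftarrow j$ keeps $(i,j)$ strong and all other links weak for a time $2\lceil\sqrt{R_n}\rceil$. Choose two agents $f,f'\notin\{a_{n-1},b_{n-1},a_n,b_n\}$. Starting at the first even time of phase $n$, perform the copies
\[
f\leftarrow a_{n-1},\qquad f'\leftarrow b_{n-1},\qquad a_n\leftarrow f,\qquad b_n\leftarrow f' .
\]
Then perform $i\leftarrow a_n$ for the other $i\in S_n$, and $i\leftarrow b_n$ for the other $i\notin S_n$. At all remaining times keep every link weak. The copies take a total time $O(\sqrt{R_n})$, so Step 2 and \eqref{boot} make these choices possible.

Let $u_n$ and $u_n'$ be the values of $y_{a_n}$ and $y_{b_n}$ at the end of phase $n$, with $u_{n_0}=1$ and $u'_{n_0}=0$. In phase $n$ a weak link has $a_{ij}\le C/(nR_n)$. During a copy $i\leftarrow j$, each $y_k$ with $k\ne i$ therefore changes by $O(R_n^{-1/2})$. By Lemma \ref{copy} with $\beta=1/(N-1)$, the final value of $y_i$ is within $O(R_n^{-1/2})$ of $y_j$. So, after the copies,
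\[
y_i=u_{n-1}+O(R_n^{-1/2})\quad(i\in S_n),\qquad y_i=u'_{n-1}+O(R_n^{-1/2})\quad(i\notin S_n).
\]

In the rest of the phase every $y_i$ changes by $O(1/n)$. The guards change much less. For $j\in S_n$, the difference $y_j(t-s)-y_{a_n}(t)$ is $O(1/n)$, except during the first $\bt$ units of time, which contribute $O(1/R_n)$ to the change of $y_{a_n}$. For $j\notin S_n$, the link $(a_n,j)$ has rate $O(R_n^{-2})$, provided $\zeta'$ was chosen small enough. The same applies to $b_n$. Hence
\[
|u_n-u_{n-1}|+|u'_n-u'_{n-1}|\le CR_n^{-1/2}+CR_n\Big(\frac1{n^2R_n}+\frac1{R_n^2}\Big)\le\frac C{n^2}.
\]
It follows that $|y_i-\one_{S_n}(i)|\le C/n_0$ in each phase $n$, apart from an initial interval of length $O(\sqrt{R_n})$. Integrating, we bound the left-hand side of \eqref{boot} by
\[
C\sum_{k=n_0+1}^n\Big(\frac{R_k}{n_0}+\sqrt{R_k}\Big)\le\frac{\zeta'}2R_n
\]
for large $n_0$. So the construction continues for all times. At the end of every phase $d_V\ge\delta/2$, and $d_X\ge cR_n$ during phase $n$.
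\end{proof}

\subsection{Dependence on the number of agents}

\begin{proof}[Proof of Theorem \ref{optthm}(c)]
Let $\bt=1$, so that $\delta=1/24$, and let $Z$ consist of all nonnegative integers. Since the delays now depend on the pair, each link can be made strong or weak independently. Fix an integer $\rho\ge200\lambda$ and a large integer $k_0$. The constants below depend only on $\rho$. Choose $\theta$ with $\theta(r)\le1/\max\{r,\rho^{k_0}\}$ and, for all $k\ge k_0$,
\[
\theta(r)\le r^{-2}\ \text{ on }[\rho^k,50\rho^k],\qquad\theta(r)=1/r\ \text{ on }[51\rho^k,\rho^{k+1}/2].
\]
The function \eqref{comb} then satisfies $\int_0^\infty\psi[r,\lambda r]\,dr=\infty$.

Let $N=2^n+1$ with $n>k_0$. For $k_0\le k\le n$, form three groups $G_k^1,G_k^2,G_k^3$ of $2^{n-k}$ agents each, all disjoint. The remaining agents form a nonempty group $O$.

\emph{Step 1: the prescribed motion.} There are stages $k=k_0,\dots,n-1$. In stage $k$, the groups $G_k^l$ are \emph{active}, the agents in groups of larger index are \emph{young}, and all others are \emph{old}. There are at most $3\cdot2^{-k}(N-1)$ young agents.

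The stage consists of $16\rho$ cycles of six phases, each phase of length $24\rho^k$. In a phase we prescribe $\dot X_i=\delta\sigma_i$ with $\sigma_i\in\{0,1\}$. During each cycle the values $(\sigma^1,\sigma^2,\sigma^3)$ of the active groups run through
\[
(1,0,0),\ (1,1,0),\ (0,1,0),\ (0,1,1),\ (0,0,1),\ (1,0,1).
\]
Old agents use $\sigma^1$. The group $G_{k+1}^l$ uses $1$ in the first $4l\rho$ cycles and $\sigma^1$ afterwards, except that $G_{k+1}^2$ uses $0$ in the last phase of the stage. The other young agents always use $1$. Initially, $O$ is at $0$, $G_{k_0}^l$ is at $12l\rho^{k_0}$, and the young agents are at $48\rho^{k_0}$.

Measure prescribed positions relative to $O$. During a cycle, each active group stays within $2\rho^k$ of its starting point and returns to it. An agent using $1$ throughout the cycle gains $3\rho^k$. By induction, at the start of stage $k$ the old agents, the group $G_k^l$ and the young agents are within $\rho^k$ of $0$, $12l\rho^k$ and $48\rho^k$, respectively. Consequently, in stage $k$:
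\begin{itemize}
\item the distance from an active group to an old agent, or to another active group, lies in $[6\rho^k,40\rho^k]$;
\item young agents are at distance at least $6\rho^k$ from all active and old agents;
\item in the last phase, each $G_{k+1}^l$ is at distance at least $6\rho^k$ from all other agents.
\end{itemize}

\emph{Step 2: the links.} In each phase, two active groups have the same value as in the cyclically preceding pattern. One of these values is $0$ and the other is $1$. Call these two groups the \emph{sources}. Make $(i,j)$ strong if $i$ is in neither source and $j$ is in the source with value $\sigma_i$. Make all other links weak. Take $x(0)=X(0)$, and let the initial data for $y$ be the values $\sigma$ of the first phase. These data are bounded independently of $N$.

\emph{Step 3: the errors.} We argue as long as
\begin{equation}\label{boot2}
|x_i(t)-t-X_i(t)|\le\rho^k\quad\text{for all $i$, during stage }k .
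\end{equation}
Consider a phase of stage $k$ starting at $t_0$. Suppose that $|y_i-\sigma_i|\le\omega$ on $[t_0-1,t_0]$ for the agents in its sources. The total rate acting on such an agent from outside its group is at most $\rho^{-2k}+3\cdot2^{-k}\rho^{-k}$. By Lemma \ref{leak}, its error stays below $\omega+C2^{-k}$ during the phase.

For the other agents we use Lemma \ref{copy}, with $\beta=2^{-k}$ and $G$ the appropriate source. We may take $\varepsilon=\rho^{-k}$ if $F$ is the set of old agents, the third active group, or, in the last phase, one of the groups $G_{k+1}^l$. For these agents,
\begin{equation}\label{err}
|y_i(t)-\sigma_i|\le\omega+C2^{-k}+Ce^{-c2^{-k}(t-t_0)} .
\end{equation}
If $F$ is the set of young agents with a given value of $\sigma$, we may take $\varepsilon=\rho^{-k}+3\cdot2^{-k}\rho^{-k_0}$. For them, \eqref{err} holds with $C2^{-k_0}$ in place of $C2^{-k}$.

The sources of the next phase satisfy \eqref{err} and keep their value of $\sigma$, also when a new stage begins. So $\omega$, which is initially $0$, increases by at most $C2^{-k}$ in each phase. As there are $96\rho$ phases in a stage, we always have $\omega\le C2^{-k_0}$. Integrating the velocity errors, we bound the left-hand side of \eqref{boot2} by $C2^{-k_0}\rho^k+C2^k$. This is at most $\rho^k/2$ if $k_0$ is large, independently of $n$.

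Thus \eqref{boot2} holds until the end of stage $n-1$. At that time, the distance between $G_n^1$ and $O$ exceeds $\rho^n\ge N$. We extend the delays as constants afterwards, and the proof is complete.
\end{proof}

\end{document}
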